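# THE OPTIMAL NUMBER OF BIFUNCTION EVALUATIONS FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of the bifunction are needed to bring the proximal residual of a pseudomonotone Lipschitz-type equilibrium problem in Hilbert space below a small $\varepsilon$. Let $c_1,c_2$ be the Lipschitz-type constants, and let a solution lie within distance $R$ of the starting point. The worst-case number has the exact order $c_1c_2R^2/\varepsilon^2$, provided that $c_1\le c_2$ or that the bifunction satisfies a mild condition on the diagonal. The modified subgradient extragradient algorithm attains this order. The lower bound has no logarithmic loss. It holds already for constrained variational inequalities in $\ell^2$, for randomized methods, and even if any finite batch of simultaneous evaluations is counted as one.

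*2020 Mathematics Subject Classification.* 90C33, 47J20, 90C60.

*Key words and phrases.* Equilibrium problem, pseudomonotone bifunction, Lipschitz-type condition, extragradient method, oracle complexity.

## 1. Introduction

Given a nonempty closed convex set $C$ in a real Hilbert space $H$ and a bifunction $f:H\times H\to\mathbb R$ vanishing on the diagonal of $C\times C$, we study the equilibrium problem

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0\quad\text{for all } y\in C. \tag{1}$$

The choice $f(x,y)=\langle Ax,y-x\rangle$ gives the variational inequality for an operator $A$.

Korpelevich's extragradient method [8] was carried over to (1) in [6, 14]. For pseudomonotone bifunctions satisfying Mastroeni's Lipschitz-type condition [11] with constants $c_1,c_2$, it converges when its stepsize is below $1/(2\max\{c_1,c_2\})$. Every iteration evaluates $f$ at two points. Popov's idea [13] of reusing the previous evaluation removes one of them; see [9] for equilibrium problems. Hieu [7], extending [10], combined this idea with the half-spaces $T_n$ of Censor, Gibali and Reich [3] and obtained

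$$\text{(MEGM)}\qquad\begin{cases}x_{n+1}=\operatorname{argmin}_{y\in T_n}\{\lambda f(y_n,y)+\frac12\|x_n-y\|^2\},\\ y_{n+1}=\operatorname{argmin}_{y\in C}\{\lambda f(y_n,y)+\frac12\|x_{n+1}-y\|^2\}.\end{cases}$$

He proved weak convergence for $\lambda<1/(2(c_2+2c_1))$. The aim of this line of work is to save evaluations of $f$, and we ask how far the saving can go.

The standard estimates for these methods give a residual of order $\max\{c_1,c_2\}R/\sqrt N$ after $N$ evaluations; see Dang and Lan [4] for variational inequalities. For monotone Lipschitz variational inequalities the order $1/\sqrt N$ is not optimal. Anchored methods achieve $1/N$ [15], also with constraints and one evaluation per iteration [1]. The published lower bounds known to us that apply to pseudomonotone problems are those for monotone ones, of order $1/N$ [15]. They leave open whether a similar acceleration exists under pseudomonotonicity.

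We show that it does not. Under Conditions 1 and 2 below, the optimal worst-case proximal residual after $N$ evaluations is

$$\sqrt{c_1c_2}\,R/\sqrt N$$

up to absolute constants, and (MEGM) attains it with a stepsize of order $1/\sqrt{c_1c_2}$ (Theorem 3.6). Condition 2 holds whenever $c_1\le c_2$. It also holds, for all $c_1,c_2$, when $f$ is monotone, is differentiable, or comes from a variational inequality with a continuous operator.

The lower bound is the main part of the paper. It uses the familiar plan of letting each query uncover one coordinate [2, 12], and it hides coordinates behind a maximum of slightly different affine functions, as in [12]. The difficulty is to make such an operator pseudomonotone, Lipschitz and of large residual with constants independent of $N$. We take the normal field of a shrinking family of convex sets, built by a recursion over scales whose errors are summable.

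Section 2 contains the assumptions, two auxiliary lemmas and the algorithm. Both bounds are proved in Section 3. Section 4 gives examples.

## 2. Preliminaries

The bifunction $f$ is *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$. It satisfies the *Lipschitz-type condition* on a set, with constants $c_1,c_2>0$, if

$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2 \tag{2}$$

for all $x,y,z$ in that set. We put $\kappa=\sqrt{c_1c_2}$. The first condition below lists the assumptions of [7].

**Condition 1.**

- (A1) $f$ is pseudomonotone on $C$, and $f(x,x)=0$ for $x\in C$.
- (A2) Inequality (2) holds on $H$.
- (A3) For $y\in C$, $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$.
- (A4) For $x\in C$, $f(x,\cdot)$ is convex and subdifferentiable on $H$.

**Condition 2.** Either $c_1\le c_2$, or the following holds.

- (A5) For all $x,y\in C$, with $x_s=x+s(y-x)$,
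$$\limsup_{s\downarrow0}\frac{f(x,x_s)+f(x_s,x)}{s}\le0.$$

For $x\in C$ and $v\in H$, let $\operatorname{prox}_{\lambda f(x,\cdot)}(v)$ be the minimizer of $\lambda f(x,\cdot)+\frac12\|v-\cdot\|^2$ over $C$. This map is nonexpansive in $v$. As in the stopping test of [7], accuracy is measured by the proximal residual

$$\operatorname{Res}_\lambda(x)=\lambda^{-1}\|x-\operatorname{prox}_{\lambda f(x,\cdot)}(x)\|,\qquad \operatorname{Res}=\operatorname{Res}_{1/\kappa}.$$

It is standard that $\operatorname{Res}_\lambda$ is nonincreasing and $\lambda\operatorname{Res}_\lambda$ is nondecreasing in $\lambda$. Hence replacing $1/\kappa$ by a fixed multiple affects only constants.

A *method* knows $C$, $c_1$, $c_2$, $R$ and a starting point $x_0\in C$. An *evaluation* at $u\in H$ returns the whole function $f(u,\cdot)$. All other operations, including minimizations over $C$, are free. A *round* is a finite set of evaluations chosen on the basis of earlier rounds. The method may be randomized, with measurable rules, and it outputs a point of $C$.

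We write $a\lesssim b$ if $a\le Mb$ for an absolute constant $M$, and $a\asymp b$ if also $b\lesssim a$. For a function of $(z,t)$, the symbol $\nabla$ refers to $z$ and a dot refers to $t$.

**Lemma 2.1.** *Let $I$ be a compact interval. Let $\Theta$ be $C^2$ on $\mathbb R^p\times I$ and convex in $z$, with $\Theta(0,t)=0$. Let $d(z,t)$ be the distance from $z$ to $\{\Theta(\cdot,t)\le1\}$, and let $\bar z$ be the nearest point. Then $d$ is continuous, and it is $C^2$ where $d>0$. At such points $\|\nabla^2d\|\le1/d$ and*

$$\nabla d=\frac{\nabla\Theta}{\|\nabla\Theta\|},\qquad \dot d=\frac{\dot\Theta}{\|\nabla\Theta\|},\qquad \|\nabla\dot d\|\le\frac{\|\nabla\dot\Theta\|+|\dot d|\,\|\nabla^2\Theta\|}{\|\nabla\Theta\|},$$

*where the derivatives of $\Theta$ are taken at $(\bar z,t)$.*

*Proof.* Since $\Theta(0,t)=0$, the sets vary continuously with $t$, and $\nabla\Theta\ne0$ on their boundaries. Where $d>0$, apply the implicit function theorem to $z=\bar z+\mu\nabla\Theta(\bar z,t)$ and $\Theta(\bar z,t)=1$. It shows that $\bar z$ is $C^1$.

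Put $u=\nabla\Theta/\|\nabla\Theta\|=\nabla d$. Differentiating $z=\bar z+du$ in $t$ gives $\dot{\bar z}=-\dot d\,u-d\,\dot u$. Differentiating $\Theta(\bar z,t)=1$ then gives the formula for $\dot d$. Thus $\nabla d$ and $\dot d$ are $C^1$. Next,

$$\|\nabla\Theta\|\,\|\dot u\|^2=\langle\dot u,\nabla\dot\Theta-\dot d\,\nabla^2\Theta\,u\rangle-d\langle\dot u,\nabla^2\Theta\,\dot u\rangle .$$

The last term is nonpositive, which proves the bound on $\nabla\dot d=\dot u$. Finally, $z\mapsto z-\bar z$ is nonexpansive and has derivative $uu^T+d\nabla^2d$. So $\|\nabla^2d\|\le1/d$. ∎

We also use the regularized maximum of [5]. Let $\xi_i$ be independent random variables with a fixed smooth even density supported in $[-1,1]$. For $\eta>0$ put $M_\eta(a)=\mathbb E\max_i(a_i+\eta\xi_i)$.

**Lemma 2.2.** *The function $M_\eta$ is smooth and convex, and its gradient is a probability vector. Moreover,*

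$$\max_i a_i\le M_\eta(a)\le\max_i a_i+\eta,\qquad \sum_j|\partial_i\partial_jM_\eta|\lesssim1/\eta\quad\text{for each } i.$$

*All arguments with $a_i<\max_ja_j-2\eta$ can be deleted without changing $M_\eta$ near $a$. If only one argument remains, $M_\eta$ equals it.*

*Proof.* The derivative $\partial_jM_\eta$ is the probability that the index $j$ attains the maximum. Differentiating the density of $\xi_i$ gives the bound on second derivatives. The remaining claims follow from Jensen's inequality, $\mathbb E\xi_i=0$ and $|\xi_i|\le1$. ∎

**Algorithm 2.3** (MEGM with a geometric-mean stepsize).

**Initialization.** Put $\lambda=1/(120\kappa)$, $x_1=y_0=x_0$ and $y_1=\operatorname{prox}_{\lambda f(y_0,\cdot)}(x_1)$.

**Iterative step.** For $n=1,\dots,N-1$:

*Step 1.* Take $w_n\in\partial f(y_{n-1},\cdot)(y_n)$ such that $x_n-\lambda w_n-y_n$ belongs to the normal cone $N_C(y_n)$. Put
$$T_n=\{z\in H:\langle x_n-\lambda w_n-y_n,z-y_n\rangle\le0\}.$$

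*Step 2.* Compute $x_{n+1}$ and $y_{n+1}$ by (MEGM).

**Output.** Return a point $y_n$, $0\le n<N$, with the smallest value of
$$e_n^2=\|x_{n+1}-y_n\|^2+\|x_{n+1}-y_{n+1}\|^2.$$

**Remark 2.4.** By (A4), $f(y_{n-1},\cdot)$ is finite, convex and lower semicontinuous, hence continuous. So the optimality condition for $y_n$ supplies $w_n$, and this choice guarantees $C\subset T_n$. The algorithm differs from that of [7] only in this specification, the stepsize, the initialization and the output rule. It evaluates $f$ at the $N$ points $y_0,\dots,y_{N-1}$.

## 3. Main results

We first show that the two constants in (2) can be balanced.

**Lemma 3.1.** *Let Condition 1 hold.*

(i) *Under (A5), inequality (2) holds on $C$ with both constants equal to $10\kappa$.*

(ii) *Under Condition 2, for $x,y\in C$, $z\in H$ and $w\in\partial f(x,\cdot)(y)$,*
$$\langle w,z-y\rangle\le f(y,z)+10\kappa\big(\|x-y\|^2+\|y-z\|^2\big). \tag{3}$$

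*Proof.* (i) Put $c=c_1+c_2$ and $\sigma(x,y)=f(x,y)+f(y,x)$. Two applications of (2) give

$$\sigma(x,z)\le\sigma(x,y)+\sigma(y,z)+c\big(\|x-y\|^2+\|y-z\|^2\big). \tag{4}$$

We claim that $\sigma(x,z)\le c\|x-z\|^2$ on $C$. By (4), the difference $\sigma(x,z)-c\|x-z\|^2$ is subadditive under bisection of the segment $[x,z]$. If it were positive, there would be $\eta>0$ and nested segments $[p_n,q_n]$, shrinking to a point $p$, with $\sigma(p_n,q_n)\ge\eta\|p_n-q_n\|$. But (4) with middle point $p$, together with (A5), gives $\sigma(p_n,q_n)\le o(\|p_n-q_n\|)$. This proves the claim.

Suppose $c_1\ge c_2$, and let $x,y\in C$ and $z\in H$. Put $a=\|x-y\|$, $b=\|y-z\|$ and $m=\lceil\sqrt{c_1/c_2}\,\rceil$. Then $c_1/m\le\kappa$ and $mc_2\le2\kappa$. Let $p_i=x+\frac im(y-x)$. Summing (2) over the triples $(p_i,p_{i+1},z)$, and then over the triples $(p_{i+1},p_i,y)$, for $0\le i<m$, gives

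$$f(x,z)-f(y,z)\le\sum_if(p_i,p_{i+1})+\kappa a^2+2\kappa(a+b)^2,$$
$$-f(x,y)\le\sum_if(p_{i+1},p_i)+3\kappa a^2 .$$

By the claim, the two sums add up to at most $ca^2/m\le2\kappa a^2$. Hence

$$f(x,z)-f(x,y)-f(y,z)\le10\kappa a^2+4\kappa b^2. \tag{5}$$

If $c_1<c_2$, apply the same argument on $C$ to $(x,y)\mapsto f(y,x)$. This bifunction satisfies (A5), and it satisfies (2) with the constants interchanged.

(ii) If $c_1>c_2$, combine (5) with $\langle w,z-y\rangle\le f(x,z)-f(x,y)$. If $c_1\le c_2$, put $s=\sqrt{c_1/c_2}$ and $z_s=y+s(z-y)$. By (2) and the convexity of $f(y,\cdot)$,

$$s\langle w,z-y\rangle\le f(x,z_s)-f(x,y)\le sf(y,z)+c_1\|x-y\|^2+c_2s^2\|y-z\|^2 .$$

Dividing by $s$ gives (3), with $\kappa$ in place of $10\kappa$. ∎

The next proof follows [7, Lemma 3.1], with (3) in place of (2).

**Lemma 3.2.** *Let Conditions 1 and 2 hold, and let $x^*$ solve (1) with $\|x_0-x^*\|\le R$. Then the output $\hat x$ of Algorithm 2.3 satisfies $\operatorname{Res}(\hat x)\le380\kappa R/\sqrt N$.*

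*Proof.* We have $x^*\in T_n$, and $f(y_n,x^*)\le0$ by (A1). The optimality of $x_{n+1}$ therefore gives

$$\langle x_n-x_{n+1},x_{n+1}-x^*\rangle\ge\lambda f(y_n,x_{n+1}).$$

Since $x_{n+1}\in T_n$, we also have $\langle x_n-y_n,x_{n+1}-y_n\rangle\le\lambda\langle w_n,x_{n+1}-y_n\rangle$. Join these two inequalities by (3) and expand the inner products. As $20\kappa\lambda=1/6$, we obtain

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\|x_n-y_n\|^2-\tfrac56\|x_{n+1}-y_n\|^2+\tfrac16\|y_n-y_{n-1}\|^2 .$$

Hence $W_n=\|x_n-x^*\|^2+\frac13\|x_n-y_{n-1}\|^2$ satisfies

$$W_{n+1}\le W_n-\tfrac12\big(\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2\big).$$

Continuing the iteration indefinitely, and using $x_1=y_0$, we get $\sum_{n\ge0}e_n^2\le2W_1\le2R^2$. By nonexpansiveness of the proximal map,

$$\lambda\operatorname{Res}_\lambda(y_n)\le\|y_n-y_{n+1}\|+\|x_{n+1}-y_n\|\le\sqrt5\,e_n .$$

Thus $\operatorname{Res}(\hat x)\le\operatorname{Res}_\lambda(\hat x)\le120\sqrt{10}\,\kappa R/\sqrt N$. ∎

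We now construct the operator for the lower bound. It will be the gradient $\nabla\Phi(z,t)$ of a convex function of $z$, taken at the time $t$ when $\Phi(z,t)$ reaches $1$. Such a field is always pseudomonotone. To make it Lipschitz we need $\|\nabla\dot\Phi\|\lesssim\dot\Phi$: the normal may turn only as fast as the level set moves.

Fix an integer $K\ge1$ and put

$$Q=8^6,\qquad n_k=Q^k,\qquad\theta_k=8^{-k-1},\qquad r_k=\theta_k\sqrt{n_k}=8^{2k-1},\qquad T=n_K .$$

In particular $r_{-1}=8^{-3}$. Implied constants may involve powers of $Q$, but they never depend on $K$ or $k$. Let $z\in\mathbb R^{2T}$ and $t\in[0,T]$, and put

$$\Sigma=\{z:0\le z_1\le\dots\le z_{2T}\le1\},\qquad g(s)=(s-1)_+^{17}.$$

For $0\le k<K$ and $1\le i\le T/n_k$, define the blocks of level $k$, their unit vectors and their weights by

$$I_{k,i}=\{j:(i-1)n_k<j\le in_k\},\qquad b_{k,i}=\frac{\mathbf 1_{I_{k,i}}}{\sqrt{n_k}},\qquad m_{k,i}(t)=\min\{1,(t/n_k-i-1)_+\}.$$

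Set $d_K=0$. For $k=K-1,\dots,0$ set

$$\Phi_k(z,t)=g\Big(\frac{d_{k+1}(z,t)}{r_k}\Big)+\sum_im_{k,i}(t)\,g\Big(\frac{\langle b_{k,i},z\rangle}{r_k}\Big),$$
$$d_k(z,t)=\operatorname{dist}\big(z,\{\Phi_k(\cdot,t)\le1\}\big).$$

These functions force the coordinates with index well below $t$ to be small.

A second family of functions keeps the level set moving whenever the normal turns. For $1\le s\le T$ and $0\le k\le K$, let $\bar z_{s,k}$ be the average of $z_s,\dots,z_{s+n_k-1}$. With $\eta_k=1/(100n_k)$, put

$$V_{s,k}(z)=M_{\eta_k}\Big(0,\ \ \bar z_{s,k}-\theta_k,\ \ \big((4-\tfrac i{n_k})(z_{s+i}-\tfrac12)\big)_{0\le i<n_k}\Big).$$

We call the last $n_k$ arguments *pointwise*. Note that $2\eta_k\le\theta_k/6$. Finally, define

$$V_s=\sum_{k=0}^Kn_{k+1}^{-4}V_{s,k},\qquad\Psi(z,t)=\sum_{s=1}^Tm_{0,s}(t)V_s(z),$$
$$\Phi(z,t)=g\Big(\frac{d_0(z,t)}{r_{-1}}\Big)+\Psi(z,t)+\frac t{4T}.$$

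By downward induction, $\Phi_k$ and $d_k$ are nonnegative, convex in $z$, and nondecreasing in $t$ and in every coordinate of $z$. They vanish at $z=0$. The same is true of $\Psi$, by Lemma 2.2. In particular, all gradients below have nonnegative coordinates.

The weights are affine on each interval $[s,s+1]$ with $s$ an integer, and $g$ vanishes on $(-\infty,1]$. Hence Lemma 2.1 shows inductively that $\Phi_k$ and $\Phi$ are $C^2$ on each strip $\mathbb R^{2T}\times[s,s+1]$. Derivatives in $t$ are always taken within a fixed strip.

Suppose that $z\in\Sigma$ and $\Phi(z,t)\le1$. Put $z^{-1}=z$. For $0\le k<K$, let $z^k$ be the projection of $z^{k-1}$ onto $\{\Phi_k(\cdot,t)\le1\}$, and put $\zeta_{k,i}=\langle b_{k,i},z^k\rangle/r_k$. Call the block $I_{k,i}$ *open* if $(i+1)n_k\le t$, and *active* if it is open and $\zeta_{k,i}>1$. A block that is not open has weight zero throughout any strip containing $t$. Let

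$$J_k=\{j\ge1:t-5n_{k+1}<j\le t-n_k\}.$$

**Lemma 3.3.** *Let $z\in\Sigma$ and $\Phi(z,t)\le1$.*

(i) *The number $\zeta_{k,i}$ differs by less than $1/30$ from $\theta_k^{-1}$ times the average of $z$ over $I_{k,i}$.*

(ii) *For $0\le k\le K$, we have $z_j\le20\theta_k$ if $j\le t-n_k$, and $z_j\le\theta_k/3$ if $j\le t-4n_{k+1}$.*

(iii) *Open blocks have $\zeta_{k,i}\le21$. At most $4Q$ blocks of level $k$ are active, and they lie in $J_k$.*

(iv) *We have $\Psi(z,t)\le1/4$, $\|\nabla\Phi(z,t)\|\lesssim1$ and $\|\nabla^2\Phi(z,t)\|\lesssim1$.*

*Proof.* (i) Since $g(s)\le1$ implies $s\le2$, we have $\|z^k-z^{k-1}\|=d_k(z^{k-1},t)\le2r_{k-1}$. Hence $\|z^k-z\|\le2r_k/63<r_k/30$.

(ii) Let $k\ge0$ and $1\le j\le t-4n_k$; this forces $k<K$. The block with index $i=\lceil j/n_k\rceil+1$ lies to the right of $j$ and has weight $1$. So $\zeta_{k,i}\le2$. By (i) and the monotonicity of $z$, we get $z_j\le\frac52\theta_k$. Applying this at levels $k-1$ and $k+1$ gives the two claims. For $k=0$ the first claim is trivial.

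(iii) The first claim follows from (i) and (ii). An active block has $z_{in_k}>\frac{29}{30}\theta_k$. By (ii), it satisfies $t-4n_{k+1}<in_k\le t-n_k$, which gives the other claims.

(iv) If $z_{s+n_k-1}\le\theta_k/3$, then $V_{s,k}$ vanishes near $z$ by Lemma 2.2. By (ii), at most $5n_{k+1}$ indices $s$ therefore contribute to $\Psi$ at level $k$. Each satisfies

$$V_{s,k}\le3,\qquad\|\nabla V_{s,k}\|\le4,\qquad\|\nabla^2V_{s,k}\|\lesssim n_k^2 .$$

Summing with the factors $n_{k+1}^{-4}$ gives $\Psi\le1/4$ and absolute bounds on $\nabla\Psi$ and $\nabla^2\Psi$. The term $g(d_0/r_{-1})$ is handled by Lemma 2.1, because its derivatives vanish unless $r_{-1}<d_0\le2r_{-1}$. ∎

The following estimate is the core of the construction.

**Lemma 3.4.** *If $z\in\Sigma$ and $\Phi(z,t)=1$, then $\|\nabla\dot\Phi(z,t)\|\lesssim\dot\Phi(z,t)$.*

*Proof.* Work in a strip with $t\in[s,s+1]$. Since $\Phi\le1/4$ for $t\le2$, we have $s\ge2$. At level $k$, the only weight that can vary in the strip has index $i=\lfloor s/n_k\rfloor-1$, and its slope is $1/n_k$. Let $\zeta_k$ be $\zeta_{k,i}$ for this index, or $0$ if $i<1$.

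Let $\chi_k=1$ if $z_{s-1}\ge\theta_k/2$, and $\chi_k=0$ otherwise. Since $in_k\le s-1$, Lemma 3.3(i) shows that $\zeta_k>1$ implies $\chi_k=1$. Distinguishing whether or not $\zeta_k-1\ge n_k^{-1/4}$, we get

$$g'(\zeta_k)\le17\big(n_k^{1/4}g(\zeta_k)+n_k^{-4}\chi_k\big). \tag{6}$$

Put $v_k=\dot d_k(z^{k-1},t)\ge0$ and $h_k=\|\nabla\dot d_k(z^{k-1},t)\|$. If $d_k(z^{k-1},t)=0$, put instead $v_k=h_k=0$. In particular $v_K=h_K=0$.

*Step 1: one level.* Suppose $d_k(z^{k-1},t)>0$. Evaluate everything at $(z^k,t)$, where $\Phi_k=1$. Put

$$\gamma=\frac{g'(d_{k+1}/r_k)}{r_k},\qquad\gamma'=\frac{g''(d_{k+1}/r_k)}{r_k^2}.$$

Both vanish unless $r_k<d_{k+1}\le2r_k$. We have

$$\nabla\Phi_k=\gamma\nabla d_{k+1}+\frac1{r_k}\sum_im_{k,i}\,g'(\zeta_{k,i})\,b_{k,i},\qquad\dot\Phi_k=\gamma v_{k+1}+\frac{g(\zeta_k)}{n_k}. \tag{7}$$

At most $4Q+1$ terms of $\Phi_k$ are nonzero, so one of them is at least $1/(4Q+1)$. Also $g'\gtrsim g$ on $(-\infty,21]$, and all vectors in (7) are nonnegative. Together with Lemma 2.1, this gives

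$$\|\nabla\Phi_k\|\ge\gamma,\qquad\|\nabla\Phi_k\|\gtrsim r_k^{-1},\qquad\|\nabla^2\Phi_k\|\lesssim r_k^{-2}. \tag{8}$$

Since $v_k=\dot\Phi_k/\|\nabla\Phi_k\|$, it follows that $v_k-v_{k+1}\lesssim r_k/n_k$. This also holds when $v_k=0$. The numbers $r_k/n_k$ decrease geometrically, so

$$v_k\lesssim r_k/n_k\quad\text{at every level}. \tag{9}$$

Next,

$$\|\nabla\dot\Phi_k\|\le\gamma h_{k+1}+\gamma'v_{k+1}+\frac{g'(\zeta_k)}{n_kr_k}. \tag{10}$$

We claim that

$$\gamma'v_{k+1}\lesssim\dot\Phi_k/r_k. \tag{11}$$

If $g(d_{k+1}/r_k)\ge1/2$, then $\gamma'\lesssim\gamma/r_k$, and (11) follows from (7). Otherwise some active block of positive weight has $g(\zeta_{k,i})\ge1/(8Q)=2^{-21}$, so that $\zeta_{k,i}>1.4$. Its index is at most $\lfloor s/n_k\rfloor-1$. By Lemma 3.3(i) and the monotonicity of $z$, we get $\zeta_k>1.4-1/15=4/3$. Hence $\dot\Phi_k\gtrsim1/n_k$. On the other hand, (9) gives $\gamma'v_{k+1}\lesssim1/(r_kn_k)$. This proves (11).

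Insert (6), (8), (10) and (11) into Lemma 2.1, and use $n_k^{1/4}/r_k=8^{1-k/2}$. With $\beta_k=\gamma/\|\nabla\Phi_k\|$ and an absolute constant $M$, we obtain

$$h_k\le\beta_kh_{k+1}+M8^{-k/2}v_k+Mn_k^{-5}\chi_k,\qquad\beta_k\le1,\qquad\beta_kv_{k+1}\le v_k. \tag{12}$$

If $d_k(z^{k-1},t)=0$, then (12) holds with $\beta_k=0$.

*Step 2: summing the levels.* Downward induction in (12) gives

$$h_k\le Mv_k\sum_{l\ge k}8^{-l/2}+M\sum_{k\le l<K}n_l^{-5}\chi_l .$$

In particular,

$$h_0\lesssim v_0+\sum_{k<K}n_k^{-5}\chi_k. \tag{13}$$

*Step 3: the term $\dot\Psi=V_{s-1}$.* Write $\sigma=s-1$. For $k<K$ we have $V_{\sigma,k+1}\ge z_\sigma-\theta_{k+1}$ and $V_{\sigma,k+1}\ge0$. So $V_{\sigma,k+1}\ge\frac38\theta_k\chi_k$, and therefore

$$\sum_{k<K}n_k^{-5}\chi_k\lesssim V_\sigma. \tag{14}$$

We also claim that $\|\nabla V_{\sigma,k}\|\lesssim V_{\sigma,k+1}$ for $k<K$. There are three cases.

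- Some pointwise argument of $V_{\sigma,k}$ is at least $-2\eta_k$. Then $z_{\sigma+i}\ge0.49$ for some $i<n_k$. Hence $V_{\sigma,k+1}\ge0.49(1-1/Q)-\theta_{k+1}>0.4$, while $\|\nabla V_{\sigma,k}\|\le4$.
- No pointwise argument is at least $-2\eta_k$, but $\bar z_{\sigma,k}-\theta_k\ge-2\eta_k$. Then $\|\nabla V_{\sigma,k}\|\le n_k^{-1/2}\le8\theta_k$, while $V_{\sigma,k+1}\ge\bar z_{\sigma,k}-\theta_{k+1}\ge\theta_k/2$.
- In the remaining case, $V_{\sigma,k}$ vanishes near $z$.

This proves the claim. The level $k=K$ contributes at most $4n_{K+1}^{-4}$ to $\|\nabla V_\sigma\|$. Therefore

$$\|\nabla V_\sigma\|\lesssim V_\sigma+1/T. \tag{15}$$

*Step 4: conclusion.* By Lemma 3.3(iv), $g(d_0/r_{-1})\in[1/2,1]$. Hence $g'(d_0/r_{-1})\asymp1$ and $g''(d_0/r_{-1})\asymp1$. It follows that

$$\dot\Phi\asymp v_0+V_\sigma+1/T,\qquad\|\nabla\dot\Phi\|\lesssim h_0+v_0+\|\nabla V_\sigma\|.$$

Now (13)–(15) finish the proof. ∎

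The function $\Phi$ is continuous and strictly increasing in $t$, and $\Phi(z,0)=0$. For $z\in\Sigma$ we can therefore define

$$\tau(z)=\max\{t\in[0,T]:\Phi(z,t)\le1\},\qquad G(z)=\nabla\Phi(z,\tau(z)).$$

If $\tau(z)<T$, then $\Phi(z,\tau(z))=1$. Put $\epsilon_0=1/(100T)$.

**Lemma 3.5.** *The map $G:\Sigma\to\mathbb R^{2T}$ has the following properties.*

(i) *$G(0)=0$, and $\langle G(z),z'-z\rangle\ge0$ implies $\langle G(z'),z-z'\rangle\le0$.*

(ii) *There is an absolute constant $M_0$ such that $\|G\|\le M_0$ and $G$ is $M_0$-Lipschitz.*

(iii) *Let $1\le q\le T-2$ and $z_q\ge1-\epsilon_0$. Then $\tau(z)<q+2$, $G_j(z)=0$ for $j>q$, and $G(z)=G(z_1,\dots,z_q,1,\dots,1)$.*

(iv) *If $\tau(z)<T$, there is $\Delta$ with $z-\Delta\in\Sigma$, $\Delta\ge0$, $\|\Delta\|\lesssim1$ and $\langle G(z),\Delta\rangle\gtrsim1$.*

*Proof.* (i) The origin minimizes every $\Phi(\cdot,t)$, so $G(0)=0$. Let $t=\tau(z)$ and $t'=\tau(z')$, and suppose $\langle G(z),z'-z\rangle\ge0$. By convexity, $\Phi(z',t)\ge\Phi(z,t)$.

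If $t'>t$, then $\Phi(z,t)=1$, and so $\Phi(z',t')>1$, which is impossible. If $t'=t$, then $\Phi(z,t')\le\Phi(z',t')$. If $t'<t$, then $\Phi(z,t')<1=\Phi(z',t')$. In both possible cases, the convexity of $\Phi(\cdot,t')$ gives $\langle G(z'),z-z'\rangle\le0$.

(ii) Boundedness follows from Lemma 3.3(iv). The set $\Sigma$ is covered by the finitely many closed sets

$$\{z\in\Sigma:\Phi(z,T)\le1\},\qquad\{z\in\Sigma:\Phi(z,s)\le1\le\Phi(z,s+1)\}\quad(0\le s<T).$$

On the first set, $G=\nabla\Phi(\cdot,T)$. On each of the others, the implicit function theorem gives $\nabla\tau=-\nabla\Phi/\dot\Phi$. So the pointwise Lipschitz constant of $G$ relative to that set is at most

$$\|\nabla^2\Phi\|+\|\nabla\Phi\|\,\|\nabla\dot\Phi\|/\dot\Phi .$$

By Lemmas 3.3(iv) and 3.4, $\limsup_{z'\to z}\|G(z')-G(z)\|/\|z'-z\|\lesssim1$ at every $z\in\Sigma$. Since $\Sigma$ is convex, $G$ is Lipschitz with the same bound.

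(iii) If $\tau(z)\ge q+2$, then $m_{0,q}(\tau(z))=1$. This gives $\zeta_{0,q}\le2$ and $z_q\le\frac52\theta_0$, a contradiction.

Let $t\le q+2$. Every block of positive weight is contained in $\{1,\dots,q\}$. So $d_0(\cdot,t)$ depends only on the first $q$ coordinates. Also, $\Psi(\cdot,t)$ involves only functions $V_{s,k}$ with $s\le q$.

Suppose that such a function involves coordinates beyond $q$, and put $a=4-(q-s)/n_k>3$. Its pointwise argument at the coordinate $q$ is at least $a/2-4\epsilon_0>1.4$. All later pointwise arguments are at most $a/2-1/(2n_k)$, and $\bar z_{s,k}-\theta_k\le1$. Since $1/(2n_k)-4\epsilon_0>2\eta_k$, Lemma 2.2 lets us delete, near $z$, all arguments that involve coordinates beyond $q$.

Thus, for $t\le q+2$ and near every $z\in\Sigma$ with $z_q\ge1-\epsilon_0$, $\Phi$ coincides with one fixed function of $(z_1,\dots,z_q,t)$. The claims follow.

(iv) Let $t=\tau(z)$ and $u=\nabla d_0(z,t)$. By Step 4 above, $G(z)=\gamma u+\nabla\Psi$ with $\gamma\asymp1$ and $\nabla\Psi\ge0$. Iterating Lemma 2.1 and (7) gives

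$$u=\sum\alpha_{k,i}b_{k,i},\qquad\alpha_{k,i}\ge0,$$

where the sum is over the active blocks. Put $\alpha_k=\sum_i\alpha_{k,i}$ and $\varphi_k=\mathbf 1_{J_k}/\sqrt{n_k}$. Since $|J_k|\le5Qn_k$, we have $\langle\varphi_k,\varphi_l\rangle\le5Q\cdot Q^{-|k-l|/2}$. Therefore

$$\Big\|\sum_ka_k\varphi_k\Big\|^2\lesssim\sum_ka_k^2\quad\text{for all real } a_k. \tag{16}$$

As $0\le u\le\sum_k\alpha_k\varphi_k$ and $\|u\|=1$, the number $\|\alpha\|=(\sum_k\alpha_k^2)^{1/2}$ satisfies $\|\alpha\|\gtrsim1$.

Define $\Delta^k_j=(z_j-\theta_k/3)_+$ for $j\le t-n_k$, and $\Delta_j^k=0$ otherwise. Then $z-\Delta^k\in\Sigma$. By Lemma 3.3(ii), $0\le\Delta^k\le20r_k\varphi_k$. By Lemma 3.3(i), $\langle b_{k,i},\Delta^k\rangle\ge r_k/2$ for every active block. Set

$$\Delta=\sum_{k<K}\frac{\alpha_k}{10\|\alpha\|r_k}\,\Delta^k .$$

The coefficients add up to less than $1$, so $z-\Delta\in\Sigma$ by convexity. Inequality (16) gives $\|\Delta\|\lesssim1$. Since all vectors involved are nonnegative, $\langle u,\Delta\rangle\ge\|\alpha\|/20\gtrsim1$. ∎

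We can now prove the main theorem.

**Theorem 3.6.** *There is an absolute constant $c_0>0$ such that the following holds for all $c_1,c_2,R>0$ and all integers $N\ge1$.*

(i) *Suppose that $f$ satisfies Conditions 1 and 2, and that (1) has a solution within distance $R$ of $x_0$. Then Algorithm 2.3 uses $N$ evaluations and returns a point $\hat x$ with*
$$\operatorname{Res}(\hat x)\le380\sqrt{c_1c_2}\,R/\sqrt N .$$

(ii) *There is a closed convex set $C\subset\ell^2$, containing $x_0=0$, with the following property. For every randomized method using at most $N$ rounds and every $\delta>0$, there is a $2\sqrt{c_1c_2}$-Lipschitz operator $A:\ell^2\to\ell^2$ such that:*

- *$f(x,y)=\langle Ax,y-x\rangle$ satisfies Condition 1 and (A5);*
- *problem (1) has a solution of norm at most $R$;*
- *with probability at least $1-\delta$, the output $\hat x$ satisfies*
$$\operatorname{Res}(\hat x)\ge c_0\sqrt{c_1c_2}\,R/\sqrt N .$$

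*Consequently, for $0<\varepsilon\le c_0\sqrt{c_1c_2}\,R/2$, the optimal worst-case number of evaluations, or of rounds, needed to reach $\operatorname{Res}\le\varepsilon$ under Conditions 1 and 2 has the exact order $c_1c_2R^2/\varepsilon^2$.*

*Proof.* Part (i) is Lemma 3.2. For (ii), let $T$ be the least power of $Q$ with $T\ge N+3$. Then $T\asymp N$.

*The feasible set.* Let $\mathcal T$ be the set of nonempty finite sequences of positive integers. We identify $\ell^2$ with $\ell^2(\mathcal T)$, with unit vectors $\mathbf e_v$. Put

$$C_0=\{x:\ 0\le x_w\le x_v\le1\ \text{ whenever } w \text{ extends } v\},$$

and let $P$ be the projection onto $C_0$.

A *path* is a sequence $\pi=(v_1,\dots,v_{2T})$ in which $v_j$ has length $j$ and $v_{j+1}$ extends $v_j$. For a path $\pi$, define

$$z(x)=\big(1-(Px)_{v_j}\big)_{j\le2T}\in\Sigma,\qquad A_\pi x=-\sum_{j\le2T}G_j(z(x))\,\mathbf e_{v_j}.$$

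The operator $A_\pi$ is $M_0$-Lipschitz and bounded by $M_0$. For $x,y\in C_0$,

$$\langle A_\pi x,y-x\rangle=\langle G(z(x)),z(y)-z(x)\rangle .$$

So $A_\pi$ is pseudomonotone on $C_0$. It vanishes at $\sum_j\mathbf e_{v_j}\in C_0$, a point of norm $\sqrt{2T}$. On $C_0$, the function $x\mapsto\langle A_\pi x,y-x\rangle$ depends continuously on finitely many coordinates of $x$. Hence it is weakly continuous there.

Put $\rho=R/\sqrt{2T}$ and $C=\rho C_0$, and let

$$Ax=\frac{2\kappa\rho}{M_0}A_\pi(x/\rho).$$

This operator is $2\kappa$-Lipschitz. Therefore (A5) holds, and

$$f(x,z)-f(x,y)-f(y,z)=\langle Ax-Ay,z-y\rangle\le c_1\|x-y\|^2+c_2\|y-z\|^2 .$$

So Condition 1 holds, and there is a solution of norm $R$. An evaluation at $\rho u$ is equivalent to learning $A_\pi u$. We describe the queries in these rescaled units.

*The choice of the path.* We may assume that the method uses exactly $N$ rounds, and we regard its output as the single query of round $N+1$. For $q\le N$, define

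$$A^qx=-\sum_{j\le q}G_j\big(z_1(x),\dots,z_q(x),1,\dots,1\big)\,\mathbf e_{v_j}.$$

This map depends only on $v_1,\dots,v_q$. By Lemma 3.5(iii), $A^qx=A_\pi x$ whenever $(Px)_{v_q}\le\epsilon_0$.

Consider the auxiliary run in which round $q$ is answered by $A^q$. The law of its finite query set $U_q$ in round $q$ depends only on $v_1,\dots,v_{q-1}$. As $v$ runs through the infinitely many one-term extensions of $v_{q-1}$, with $v_0$ the empty sequence, $\max_{u\in U_q}(Pu)_v$ tends to $0$ almost surely. This is because each $Pu$ belongs to $\ell^2$. We can therefore choose $v_1,\dots,v_{N+1}$ in turn so that

$$\Pr\Big(\max_{u\in U_q}(Pu)_{v_q}>\epsilon_0\Big)\le\frac\delta{N+1},\qquad1\le q\le N+1 .$$

Complete the path arbitrarily. With probability at least $1-\delta$, none of these events occurs. In that case the true run agrees with the auxiliary run having the same random seed. Its output $\hat x$ then satisfies $z_{N+1}(\hat x/\rho)\ge1-\epsilon_0$. By Lemma 3.5(iii), $\tau(z(\hat x/\rho))<N+3\le T$.

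*The residual.* Take $\Delta$ from Lemma 3.5(iv), and put $x'=\hat x+\rho\sum_j\Delta_j\mathbf e_{v_j}$. Only coordinates on the path are raised, and they remain ordered in $[0,\rho]$. So $x'\in C$. Moreover,

$$\|x'-\hat x\|\lesssim\rho,\qquad\langle A\hat x,\hat x-x'\rangle\gtrsim\kappa\rho^2. \tag{17}$$

Let $p$ be the projection of $\hat x-A\hat x/\kappa$ onto $C$. Then $\operatorname{Res}(\hat x)=\kappa\|\hat x-p\|$ and $\|\hat x-p\|\le\|A\hat x\|/\kappa\le2\rho$. The projection inequality gives $\langle A\hat x,p-x'\rangle\le\kappa\langle\hat x-p,p-x'\rangle$. Hence

$$\langle A\hat x,\hat x-x'\rangle\le\|\hat x-p\|\big(\|A\hat x\|+\kappa\|p-x'\|\big)\lesssim\rho\operatorname{Res}(\hat x).$$

With (17), this gives $\operatorname{Res}(\hat x)\gtrsim\kappa\rho\asymp\kappa R/\sqrt N$. The last assertion of the theorem follows by solving the two bounds for $N$. ∎

## 4. Examples

**Example 1** (bifunctions satisfying (A5)). Every monotone bifunction satisfies (A5). So does

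$$f(x,y)=f_0(x,y)+h(y)-h(x),$$

for any real-valued $h$, in each of the following two cases.

- $f_0(x,y)=\langle Ax,y-x\rangle$ with $A$ continuous. Then $f(x,x_s)+f(x_s,x)=s\langle Ax-Ax_s,y-x\rangle=o(s)$.
- $f_0$ is Fréchet differentiable and vanishes on the diagonal. Then $f(x,x_s)+f(x_s,x)=f_0(x_s,x_s)+o(s)=o(s)$.

This covers all the test bifunctions in [7], including the nonsmooth Nash–Cournot model.

**Example 2** (the constants cannot always be balanced). Let $C=[0,1]$ and $\psi(y)=y^2-3y$. On $C\times C$, define

$$f(x,y)=\begin{cases}\psi(y)-\psi(x)-(1-y)(y-x)^2,&y\ge x,\\4(x-y),&y\le x.\end{cases}$$

This bifunction is pseudomonotone and convex in $y$. The partial derivatives of the first branch are bounded by $4$ in absolute value. It follows that $f(x,z)\le f(x,y)+f(y,z)$ unless $x<y<z$. In that case, with $a=y-x$ and $b=z-y$,

$$f(x,z)-f(x,y)-f(y,z)=(1-y)a^2-(1-z)(a^2+2ab)\le a^2 .$$

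So (2) holds on $C$ with $c_1=1$ and every $c_2>0$. The left side equals $1/8$ at $(0,\frac12,1)$. Hence, without (A5), the two constants cannot be replaced by any fixed multiple of $\sqrt{c_1c_2}$.

**Example 3** (other moduli of continuity). Let $\omega$ be concave and nondecreasing, with $\omega(0)=0$. In the proof of Theorem 3.6, take instead

$$Ax=\frac{\omega(\rho)}{2M_0}A_\pi(x/\rho).$$

Then $\|Ax-Ay\|\le\omega(\rho)\min\{1,\|x-y\|/\rho\}\le\omega(\|x-y\|)$. The point $x'$ from that proof shows that, with probability at least $1-\delta$,

$$\operatorname{dist}\big(0,A\hat x+N_C(\hat x)\big)\gtrsim\omega\big(R/\sqrt N\big).$$

In particular, for pseudomonotone variational inequalities with a $\nu$-Hölder operator, no method can guarantee a smaller order than $N^{-\nu/2}$ for this residual.

## 5. Conclusions

Under Conditions 1 and 2, the modified subgradient extragradient algorithm with a stepsize of order $1/\sqrt{c_1c_2}$ is optimal, up to an absolute constant, in the number of evaluations needed for a small proximal residual. In the worst case, memory, randomization and parallel evaluation do not improve the order. The acceleration available for monotone variational inequalities does not extend to pseudomonotone ones.

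The lower bound uses a constrained problem in infinite dimension, and its constant $c_0$ is extremely small. One case is not settled. If $c_1$ is much larger than $c_2$ and (A5) is not assumed, our results only place the complexity between the orders $c_1c_2R^2/\varepsilon^2$ and $c_1^2R^2/\varepsilon^2$. The latter follows by applying Theorem 3.6(i) with both constants equal to $c_1$.

## References

[1] Y. Cai and W. Zheng, *Accelerated single-call methods for constrained min-max optimization*, arXiv:2210.03096.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. **184** (2020), 71–120.

[3] Y. Censor, A. Gibali, and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

[4] C. D. Dang and G. Lan, *On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators*, Comput. Optim. Appl. **60** (2015), 277–310.

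[5] J.-P. Demailly, *Complex Analytic and Differential Geometry*, online book, Chapter I, Section 5.

[6] S. D. Flåm and A. S. Antipin, *Equilibrium programming using proximal-like algorithms*, Math. Programming **78** (1997), 29–41.

[7] D. V. Hieu, *Modified subgradient extragradient algorithm for pseudomonotone equilibrium problems*, Bull. Korean Math. Soc. (2018), doi:10.4134/BKMS.b170868.

[8] G. M. Korpelevich, *An extragradient method for finding saddle points and for other problems*, Èkonom. i Mat. Metody **12** (1976), 747–756.

[9] S. I. Lyashko and V. V. Semenov, *A new two-step proximal algorithm of solving the problem of equilibrium programming*, in Optimization and Its Applications in Control and Data Sciences, Springer, 2016, 315–325.

[10] Yu. V. Malitsky and V. V. Semenov, *An extragradient algorithm for monotone variational inequalities*, Cybernet. Systems Anal. **50** (2014), 271–277.

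[11] G. Mastroeni, *On auxiliary principle for equilibrium problems*, Pubbl. Dip. Mat. Univ. Pisa **3** (2000), 1244–1258.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] L. D. Popov, *A modification of the Arrow–Hurwicz method for search of saddle points*, Math. Notes **28** (1980), 845–848.

[14] D. Q. Tran, M. L. Dung, and V. H. Nguyen, *Extragradient algorithms extended to equilibrium problems*, Optimization **57** (2008), 749–776.

[15] T. Yoon and E. K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, Proc. 38th International Conference on Machine Learning, 2021.
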